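\documentclass[11pt,leqno]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Corners and discreteness of capacity-achieving inputs in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian channel whose input is confined to an interval achieves its capacity with finitely many input points. In the plane, analyticity only confines the optimal input to points and curves, and curves do occur when the constraint is a disc. We show that the optimal input has finite support whenever the constraint is a polygon, at every noise level. This settles the discreteness problem for multi-antenna channels of rank two under per-antenna amplitude constraints. We also show that a planar source with a corner has a finite optimal reproduction alphabet under squared error.
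\end{abstract}

\section{Introduction}

The amplitude-constrained Gaussian channel takes an input $X$ in a compact set $K\subset\R^d$ and returns $Y=X+Z$, where $Z$ is standard Gaussian noise. Exactly one input law maximizes the mutual information $I(X;Y)$. Smith \cite{Smith} proved in 1971 that this law has finite support when $K$ is an interval: the support lies in a level set of a nonconstant analytic function, and on the line such a set is discrete. The scalar theory has since become quantitative, with bounds on the number of atoms \cite{DYPS,FBD} and its asymptotics at large amplitude \cite{FZGW}.

For $d\ge2$ the qualitative question is already difficult. The analytic argument was carried to vector channels in \cite{CHK}, but in several variables a level set need not be discrete, as stressed in \cite{SBB,DGPS}. Indeed, for a disc or a ball the optimal input is spread over concentric circles or spheres \cite{SBD,RC}. For general $K$, the support is known to be nowhere dense and Lebesgue null \cite{DGPS}, and to lie in a union of submanifolds of lower dimension \cite{EMM}.

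These results leave open the case of polytopes. It arises whenever each transmit antenna has its own amplitude limit, since $K$ is then the image of a box under the channel matrix. Finiteness follows from the scalar argument if the problem splits into scalar ones, or if $K$ is so small that the support stays on its edges. To our knowledge, it has not been established at all noise levels for any polygon other than a rectangle.

Our starting point is a result on a different subject. \'Alvarez-L\'opez, Geshkovski and Ruiz-Balet \cite[Theorem~3.1]{AGR} prove that the stationary measures of mean-field self-attention on the circle become finitely supported once a ReLU perceptron with non-analytic potential is added. If the support were infinite, the stationarity equation on one cell of the perceptron would continue to a global identity, and that identity cannot survive the kinks between cells.

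A polygon produces kinks of the same kind. The logarithm of the optimal output density is analytic, but seen from far away it is a quadratic plus a piecewise linear function with finitely many creases. We continue the stationarity equation along a complex curve in $\C^2$ and follow the curve to infinity, where the creases contradict the equation.

Two older ideas are also used. The description of the zeros of a Laplace transform by the normal fan of a polygon is that of the theory of amoebas \cite{GKZ}. The use of a corner to keep a Fourier--Laplace transform from vanishing along a complex circle is due to Brown, Schreiber and Taylor \cite{BST}, in the Pompeiu problem, and reappears in scattering theory \cite{BPS}. In those problems the curve is given. Here it is unknown and may be transcendental.

\subsection*{Our contributions}

\begin{itemize}
\item For every polygon $K\subset\R^2$, convex or not, the capacity-achieving input has finite support (\textbf{Theorem~\ref{thm:polygon}}). Hence every Gaussian multi-antenna channel of rank at most two, with inputs in a polytope, has a finitely supported optimal input (\textbf{Corollary~\ref{cor:mimo}}).

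\item For an arbitrary compact $K\subset\R^2$, the support is finite as soon as its part on $\partial K$ is finite (\textbf{Theorem~\ref{thm:boundary}}). The inner circles seen for the disc therefore have no analogue when the boundary part is finite.

\item For a compactly supported planar source with a corner, every optimal reproduction law under squared error has finite support (\textbf{Theorem~\ref{thm:rd}}). This extends the scalar theorem of Fix and Rose \cite{Fix,Rose}.
\end{itemize}

We do not settle the problem for polytopes of dimension three or more; see Section~\ref{ss:discussion}.

\section{Setup}\label{s:setup}

On $\C^2$ we write $y\cdot z=y_1z_1+y_2z_2$, without conjugation, and $|z|$ for the Hermitian norm. Real and imaginary parts of vectors are taken coordinatewise. The Gaussian densities are extended to complex arguments:
\[
\varphi(y)=\frac{1}{2\pi}e^{-y\cdot y/2}\quad(y\in\C^2),\qquad
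g(t)=\frac{1}{\sqrt{2\pi}}e^{-t^2/2}\quad(t\in\C).
\]

\subsection{Optimality conditions}

Let $K\subset\R^2$ be compact and nonempty. Any nondegenerate noise covariance reduces to the identity by a linear change of $K$. We use the following standard facts \cite{Smith,CHK,DGPS}. There is a unique probability measure $\mu=\mu_K$ on $K$ that maximizes $I(X;X+Z)$. If $\mathsf C$ denotes the maximum, the function
\[
\mathsf i(x)=\int\varphi(y-x)\log\frac{\varphi(y-x)}{(\varphi*\mu)(y)}\diff y
\]
satisfies
\begin{equation}\label{eq:kkt}
\mathsf i\le \mathsf C\ \text{ on }K,\qquad \mathsf i=\mathsf C\ \text{ on }\supp\mu .
\end{equation}

\subsection{Critical points}

For any compactly supported probability measure $\mu$ on $\R^2$, let $Q$ be the convex hull of $\supp\mu$, put $\diff\nu=e^{-|x|^2/2}\diff\mu$, and define
\begin{equation}\label{eq:T}
M(y)=\int e^{x\cdot y}\diff\nu(x),\qquad m=\frac{\nabla M}{M},\qquad
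T(z)=\int_{\R^2}\varphi(y-z)\,m(y)\diff y .
\end{equation}
For real $y$, the vector $m(y)$ is the mean of $X$ given $Y=y$, and it lies in the relative interior of $Q$. Hence $T\colon\C^2\to\C^2$ is entire and maps $\R^2$ into the relative interior of $Q$. Since $\varphi*\mu=\varphi M$, we have
\begin{equation}\label{eq:i}
\mathsf i(x)=\tfrac12|x|^2-(\varphi*\log M)(x),\qquad \nabla\mathsf i(x)=x-T(x).
\end{equation}
The critical points of $\mathsf i$ are thus the real fixed points of $T$. Since $\log M$ is Lipschitz on $\R^2$, the function $\mathsf i$ is real-analytic and tends to $+\infty$ at infinity.

\subsection{Complex curves}

A \emph{curve} in an open subset of $\C^2$ is a nonempty closed analytic subset of pure dimension one. We need three facts from \cite{Chirka}.
\begin{itemize}
\item[(C1)] An analytic subset of $\C^2$ that is neither discrete nor all of $\C^2$ contains a curve in $\C^2$.
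\item[(C2)] Let $\RR$ be a curve in $\C^2$ and let $\Omega$ be open. The connected components of $\RR\cap\Omega$ are path-connected curves in $\Omega$, and none is compact. If $\Omega$ is bounded and $f$ is holomorphic near $\RR\cap\overline\Omega$, then $|f|\le\max_{\RR\cap\partial\Omega}|f|$ on $\RR\cap\Omega$.
\item[(C3)] Let $\Delta,\Omega\subset\C$ be domains. If the first coordinate of a curve in $\Delta\times\Omega$ stays in a compact subset of $\Delta$, then the curve projects onto all of $\Omega$.
\end{itemize}

\section{Results}

\subsection{Finiteness of the support}

\begin{theorem}\label{thm:polygon}
Let $K\subset\R^2$ be a nonempty compact set whose boundary lies in finitely many lines, for instance a polygon. Then $\mu_K$ has finite support.
\end{theorem}

There is no assumption on the size of $K$, and none of genericity.

\begin{corollary}\label{cor:mimo}
Consider the channel $Y=HX+Z$, where $H$ is a real $p\times q$ matrix of rank at most two, $Z$ is a nondegenerate Gaussian vector, and $X$ is confined to a compact convex polytope of $\R^q$, such as $\prod_i[-A_i,A_i]$. Then $HX$ takes finitely many values under every capacity-achieving input. In particular, capacity is achieved by a finitely supported input, which is the only optimal input if $H$ is injective.
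\end{corollary}

The straight edges of $K$ are used only to control the boundary. The interior is controlled by the next result.

\begin{theorem}\label{thm:boundary}
Let $K\subset\R^2$ be nonempty and compact. Then $\supp\mu_K$ is finite if and only if $\supp\mu_K\cap\partial K$ is finite.
\end{theorem}

\subsection{Isolation of critical points}

Both theorems rest on a statement in which $\mu$ need not be optimal, and may be arbitrary away from the boundary of its convex hull.

\begin{proposition}\label{prop:fixed}
Let $\mu$ be a compactly supported probability measure on $\R^2$. Assume that $Q$ has nonempty interior and that every point of $\supp\mu\cap\partial Q$ is isolated in $\supp\mu$. Then $\{z\in\C^2:T(z)=z\}$ is discrete.
\end{proposition}

\begin{remark}
The isolation hypothesis cannot be dropped. For a large disc $K$, the support of $\mu_K$ contains circles in the interior of $K$ \cite{SBD}, and these consist of fixed points of $T$.
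\end{remark}

\subsection{Discussion}\label{ss:discussion}

\noindent\emph{(i) Higher dimensions.} The proof splits $T$ into one term for each face of $Q$. Edges contribute explicit exponential sums, whereas we have no such description for faces of dimension two or more. In the plane the only such face is $Q$ itself, and Lemma~\ref{lem:enter} shows that a curve must leave the region where its term dominates. We have no substitute for this step when $d\ge3$.

\smallskip
\noindent\emph{(ii) Other constraints.} For an ellipse, Theorem~\ref{thm:boundary} reduces the question to the boundary but does not decide it. An additional constraint on average power is not covered either, because critical points then need not lie inside $Q$.

\smallskip
\noindent\emph{(iii) Number of atoms.} The argument gives no explicit bound. In contrast with the scalar case, no bound can depend on the diameter alone: the optimal inputs of regular polygons inscribed in a disc converge weakly to that of the disc, whose support is infinite.

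\section{Proofs}

Until the end of Section~\ref{ss:prop}, $\mu$ satisfies the hypotheses of Proposition~\ref{prop:fixed}. Constants $c,C>0$ may change from line to line. They depend only on $\mu$ and on the parameter $\varepsilon$ when there is one.

\subsection{Preliminaries}

The set $\supp\mu\cap\partial Q$ is compact and discrete, so it is a finite set of atoms. It contains the extreme points of $Q$, so $Q$ is a polygon. Number its edges $j=1,\dots,N$ in cyclic order. Let $n_j$ be the outward unit normal and $e_j$ a unit tangent of edge $j$, and put $h_j=\max_{x\in Q}x\cdot n_j$. Define
\[
M_j(u)=\sum_{x\in\text{edge }j}\nu(\{x\})\,e^{(x\cdot e_j)u},\qquad m_j=\frac{M_j'}{M_j}\qquad(u\in\C).
\]
The finite sum $M_j$ has at least two terms, so it has a zero by Hadamard's factorization theorem. Its zeros are nonreal and come in conjugate pairs.

\begin{lemma}\label{lem:tubes}
There are $L,\delta>0$ such that the following holds for every sufficiently large $L'$.
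\begin{enumerate}
\item[\textbf{(i)}] $M$ does not vanish and $m$ is bounded on the set of $y\in\C^2$ whose real part $x$ satisfies $|x|\ge L'$ and, for every $j$, either $|x\cdot e_j|\ge L$ or $x\cdot n_j\le0$.
\item[\textbf{(ii)}] The zeros of $M_j$ lie in $\{|\re u|<L\}$, and $|M_j|$ is bounded away from zero on $\{L\le|\re u|\le L+1\}$.
\item[\textbf{(iii)}] Let $E\subset\{|\re u|\le L+1\}$ be a set on which $|M_j|$ is bounded away from zero. For $u\in E$ and $\re v$ large enough, $M(ue_j+vn_j)\ne0$ and, uniformly,
\[
m(ue_j+vn_j)=m_j(u)e_j+h_jn_j+O(e^{-\delta\re v})=O(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\rho>0$ so that each vertex of $Q$ is at distance at least $\rho$ from the rest of the support. Choose $L$ so that $e^{-L\rho}\le\frac12\nu(\{p\})$ for every vertex $p$.

Let $x=\re y$ be as in (i). It lies in the normal cone of some vertex $p$, which is spanned by the normals $n_j,n_k$ of the two edges at $p$. Let $\omega<\pi$ be the angle between these normals. If $x\cdot n_j\le0$, the angle between $x$ and $n_j$ lies in $[\pi/2,\omega]$, so $|x\cdot e_j|\ge L'\sin\omega\ge L$ for large $L'$. Thus $|x\cdot e_j|\ge L$ in every case, and likewise for $k$.

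Let $f_j,f_k$ be the unit vectors pointing from $p$ along the two edges. Then $x\cdot f_j\le-L$ and $x\cdot f_k\le-L$. Any other support point is $q=p+af_j+bf_k$ with $a,b\ge0$ and $a+b\ge\rho$, so $x\cdot(q-p)\le-L\rho$. Since $\nu$ has mass at most one,
\[
\bigl|e^{-p\cdot y}M(y)-\nu(\{p\})\bigr|\le\tfrac12\nu(\{p\}),\qquad |e^{-p\cdot y}\nabla M(y)|\le C .
\]
This proves (i). When $|\re u|\ge L$, the term of one endpoint dominates $M_j(u)$ in the same way, which proves (ii).

The support points on edge $j$ are isolated, so all the others satisfy $x\cdot n_j\le h_j-\delta$ for some $\delta>0$. For $y=ue_j+vn_j$ with $|\re u|\le L+1$ and $\re v\ge0$, it follows that
\begin{align*}
e^{-h_jv}M(y)&=M_j(u)+O(e^{-\delta\re v}),\\
e^{-h_jv}\nabla M(y)&=M_j'(u)e_j+h_jM_j(u)n_j+O(e^{-\delta\re v}).
\end{align*}
Both $M_j$ and $M_j'$ are bounded on this strip, and division gives (iii).
\end{proof}

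Fix $L'\ge2L+2$ so large that (i) holds, that (iii) applies to $E=[-L-1,L+1]$ for $\re v\ge L'/2$, and that the half-strips
\[
\Pi_j=\{x\in\R^2:|x\cdot e_j|\le L+1,\ x\cdot n_j>0\}
\]
are pairwise disjoint in $\{|x|\ge L'\}$. Fix also a smooth $\chi\colon\R\to[0,1]$, equal to $1$ on $[-L,L]$ and supported in $(-L-1,L+1)$.

For $z\in\C^2$ we write
\[
r=|z|,\qquad t_j=z\cdot e_j,\qquad s_j=z\cdot n_j,\qquad
\alpha_j(z)=(\re s_j)_+^2-(\im s_j)^2 .
\]
Note that $z\cdot z=t_j^2+s_j^2$, and that $\alpha_j=\re(s_j^2)$ when $\re s_j>0$. For $t\in\C$, let $\gamma_t$ be the path
\[
a\mapsto a+\ii\,(1-\chi(a))\im t,\qquad |a|\le L+1 .
\]
It starts and ends at height $\im t$ and runs along the real axis over $[-L,L]$. The \emph{edge terms} are
\begin{equation}\label{eq:Ij}
I_j(z)=\int_{L'+1}^\infty g(b-\re s_j)\int_{\gamma_{t_j}}g(u-t_j)\,
m\bigl(ue_j+(b+\ii\im s_j)n_j\bigr)\diff u\diff b .
\end{equation}

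\begin{lemma}\label{lem:split}
For $r\ge1$,
\[
T(z)=\sum_{j=1}^NI_j(z)+O(1)+O\bigl(e^{Cr-\frac12\re(z\cdot z)}\bigr),\qquad
|I_j(z)|\le e^{Cr+\frac12(\alpha_j(z)-\re(z\cdot z))}.
\]
\end{lemma}

\begin{proof}
Write $z=\xi+\ii\eta$. Let $\chi_0\colon\R^2\to[0,1]$ be smooth, equal to $0$ for $|x|\le L'$ and to $1$ for $|x|\ge L'+1$. Define the smooth vector field
\[
\theta(x)=\chi_0(x)\Bigl(\eta-\sum_j\mathbf 1_{\Pi_j}(x)\,\chi(x\cdot e_j)\,(\eta\cdot e_j)\,e_j\Bigr).
\]
We claim that $M\neq0$, and that $m$ is uniformly bounded, at the points $x+\ii\lambda\theta(x)$ with $x\in\R^2$ and $\lambda\in[0,1]$. If $|x|\le L'$, the point is real. If $|x|\ge L'$, $x\in\Pi_j$ and $|x\cdot e_j|\le L$, then $\theta(x)$ is parallel to $n_j$ and $x\cdot n_j\ge L'/2$, so Lemma~\ref{lem:tubes}(iii) applies with $u$ real. At every other $x$, Lemma~\ref{lem:tubes}(i) applies.

The form $\varphi(y-z)m(y)\diff y_1\wedge\mathrm dy_2$ is therefore holomorphic, hence closed, near this homotopy, and it has Gaussian decay in $x$. By Stokes' theorem,
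\[
T(z)=\int_{\R^2}\varphi(x+\ii\theta-z)\,m(x+\ii\theta)\det(\mathrm{Id}+\ii D\theta)\diff x .
\]
Here $2\pi|\varphi(x+\ii\theta-z)|=\exp\bigl(\frac12|\eta-\theta|^2-\frac12|x-\xi|^2\bigr)$, with $|\eta-\theta|\le|\eta|$, and the determinant is $O(r^2)$.

The integral over $\Pi_j\cap\{x\cdot n_j\ge L'+1\}$ is exactly $I_j(z)$. Split the rest of the plane along the circle $|x|=L+L'+2$. The inner part contributes $O(e^{Cr+(|\eta|^2-|\xi|^2)/2})$, and $|\eta|^2-|\xi|^2=-\re(z\cdot z)$. On the outer part $\theta=\eta$, so its contribution is $O(1)$.

Finally, $\gamma_{t_j}$ has length $O(r)$, and $|g(u-t_j)|\le e^{Cr}|g(t_j)|$ on it. Also
\[
\int_0^\infty g(b-\re s_j)\diff b\le e^{-(\re s_j)_-^2/2}.
\]
The bound on $I_j$ follows because $-\re(t_j^2)-(\re s_j)_-^2=\alpha_j-\re(z\cdot z)$.
\end{proof}

\subsection{The edge terms}

For each $j$ pick a zero $\zeta_j$ of $M_j$ with $\im\zeta_j>0$. Fix $Y\ge8L+6+2\max_j\im\zeta_j$ such that no $M_j$ has a zero of imaginary part $Y$. Let $\mathcal Z_j$ be the set of zeros of $M_j$ with $0<\im\zeta<Y$. It is finite and nonempty, and we write $k_\zeta$ for the multiplicities. Put
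\[
\Sigma=\{t\in\C:|\re t|\le2|\im t|,\ |\im t|\ge Y+1\}.
\]
For $t\in\Sigma$ with $\im t>0$, define
\[
\sigma_j(t)=2\pi\ii\sum_{\zeta\in\mathcal Z_j}k_\zeta\,g(\zeta-t),\qquad
A_j(t)=\max_{\zeta\in\mathcal Z_j}|g(\zeta-t)| .
\]
Extend these functions by $\sigma_j(\bar t)=\overline{\sigma_j(t)}$ and $A_j(\bar t)=A_j(t)$, and by $0$ outside $\Sigma$. Then $|\sigma_j|\le CA_j$ and
\begin{equation}\label{eq:A}
\log A_j(t)=-\tfrac12\re(t^2)+O(|t|)\qquad(t\in\Sigma).
\end{equation}
On a unit disc in $\Sigma$ centred at $t$, the function $\log A_j$ has Lipschitz constant $O(|t|)$. We also note that
\begin{equation}\label{eq:deep}
|t|\to\infty\ \text{ and }\ \re(t^2)\le C|t|\quad\Longrightarrow\quad\dist(t,\C\setminus\Sigma)\to\infty,
\end{equation}
since then $|\re t|\le|\im t|+C$. By \eqref{eq:A}, this applies whenever $A_j(t)\to\infty$.

The next lemma says that an edge term is tangent to its edge up to an exponentially small error.

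\begin{lemma}\label{lem:edge}
For each $\varepsilon>0$ there is $c_0>0$ such that, if $\re s_j\ge\varepsilon r$ and $r$ is large,
\begin{align}
I_j(z)\cdot n_j&=O(1)+O(e^{-c_0r})A_j(t_j),\label{eq:normal}\\
I_j(z)\cdot e_j&=\sigma_j(t_j)+O(1)+O(e^{-c_0|t_j|})A_j(t_j).\label{eq:tangent}
\end{align}
\end{lemma}

\begin{proof}
Write $t=t_j$ and $\tau=\im t$. On $\gamma_t$ we have
\[
|g(u-t)|\le\exp\bigl(\tfrac12\tau^2-\tfrac12(|\re t|-L-1)_+^2\bigr).
\]
If $t\notin\Sigma$, then either $t$ is bounded or $|\re t|>2|\tau|$, and so $I_j=O(1)$. Since $I_j(\bar z)=\overline{I_j(z)}$, we may now assume $t\in\Sigma$ and $\tau>0$.

The range $b<\varepsilon r/2$ in \eqref{eq:Ij} contributes at most $e^{-cr^2}|g(t)|$, which is $O(e^{-cr^2})A_j(t)$ by \eqref{eq:A}. The remaining range has Gaussian weight $1+O(e^{-cr^2})$. It therefore suffices to prove both estimates for the inner integral, uniformly in $b\ge\varepsilon r/2$.

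Let $\gamma'$ be the polygonal path through
\[
-L-1+\ii\tau,\qquad -L-1+\ii Y,\qquad L+1+\ii Y,\qquad L+1+\ii\tau .
\]
Around the points of $\mathcal Z_j$ draw disjoint closed discs of a fixed radius $\rho<\delta\varepsilon/4$, inside the rectangle $\{|\re u|<L,\ 0<\im u<Y\}$. The paths $\gamma_t$ and $\gamma'$, and the region between them, lie in the union of the closed rectangle and the strips $\{L\le|\re u|\le L+1\}$. On this union with the open discs removed, $|M_j|$ is bounded away from zero. By Lemma~\ref{lem:tubes}(iii), the integrand is holomorphic there, and
\begin{equation}\label{eq:mapprox}
m=m_j(u)e_j+h_jn_j+O(e^{-\delta\varepsilon r/2}).
\end{equation}
We may thus replace $\gamma_t$ by $\gamma'$ together with the positively oriented boundaries of the discs.

For $u=a+\ii w\in\gamma'$ we have $Y\le w\le\tau$, so
\[
\Bigl|\frac{g(u-t)}{g(t)}\Bigr|\le e^{a\re t-w\tau+w^2/2}\le e^{(2L+2-Y/2)\tau},
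\qquad\text{while}\qquad
\Bigl|\frac{g(\zeta_j-t)}{g(t)}\Bigr|\ge c\,e^{-(2L+\im\zeta_j)\tau}.
\]
By the choice of $Y$,
\begin{equation}\label{eq:gammaprime}
\int_{\gamma'}|g(u-t)|\,|\mathrm du|\le C\tau e^{-\tau}A_j(t).
\end{equation}
On the circles, $|g(u-t)|\le Ce^{\rho r}A_j(t)$. Hence the error term in \eqref{eq:mapprox} contributes $O(e^{-\delta\varepsilon r/4})A_j(t)$.

The constant $h_jn_j$ contributes $O(1)$, because $g$ is entire and its integral can be taken along the horizontal segment at height $\tau$. The term $m_j(u)e_j$ contributes $\sigma_j(t)e_j$ on the circles, by the residue theorem. On $\gamma'$ it contributes a multiple of $e_j$ of size $O(e^{-c|t|})A_j(t)$, by \eqref{eq:gammaprime} and $|t|\le3\tau$.
\end{proof}

We also need to know that $\sigma_j$ cannot stay nearly constant along a path of definite size.

\begin{lemma}\label{lem:pin}
Fix $j$. For $\ell\ge1$, let $\Gamma_\ell$ be a path in the closed unit disc centred at $\tau_\ell\in\C$. Assume that these discs lie in $\Sigma$ and that $|\tau_\ell|\to\infty$. If there are $\beta_\ell\in\C$, possibly zero, with
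\[
\sup_{t\in\Gamma_\ell}\frac{|\sigma_j(t)-\beta_\ell|}{A_j(t)+|\beta_\ell|}\to0,
\]
then $\diam\Gamma_\ell\to0$.
\end{lemma}

\begin{proof}
By conjugation we may assume $\im\tau_\ell>0$. For $t=\tau_\ell+w$ with $|w|\le1$,
\[
\sigma_j(t)=A_j(\tau_\ell)\,e^{-\tau_\ell w-w^2/2}f_\ell(w),\qquad
A_j(t)\le CA_j(\tau_\ell)\,|e^{-\tau_\ell w}|,
\]
where $f_\ell(w)=\sum_{\zeta\in\mathcal Z_j}c_{\zeta,\ell}\,e^{\zeta w}$ and $2\pi\le\max_\zeta|c_{\zeta,\ell}|\le C$.

Suppose that the diameters stay above a positive constant along a subsequence. Passing to a further one, $f_\ell$ converges locally uniformly to an entire function $f\not\equiv0$. For small $\rho>0$, the discs of radius $3\rho$ around the finitely many zeros of $f$ in $\{|w|\le2\}$ cannot cover the path $\Gamma_\ell-\tau_\ell$. After one more extraction, we obtain subpaths of diameter at least $\rho$ inside a fixed closed disc on which $f$ has no zero.

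On these subpaths $|\sigma_j|\ge cA_j$. The hypothesis then forces $\beta_\ell\ne0$ and $\sigma_j/\beta_\ell\to1$ uniformly. So a continuous logarithm of $\sigma_j$ has oscillation $o(1)$ along them. Up to a constant, that logarithm is $-\tau_\ell w-w^2/2+\log f_\ell(w)$, whose oscillation is at least $\rho|\tau_\ell|-O(1)$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{ss:prop}

Suppose that the fixed points of $T$ do not form a discrete set. They do not fill $\C^2$, since $T$ is bounded on $\R^2$. By (C1) there is a curve $\RR$ in $\C^2$ with
\begin{equation}\label{eq:fix}
T(z)=z\qquad(z\in\RR).
\end{equation}
Put $\alpha=\max_j\alpha_j$ and, for $\varepsilon\in(0,1)$,
\[
U_\varepsilon=\{z\in\C^2:\alpha(z)\ge\varepsilon|z|^2\}.
\]
We show that $\RR$ goes to infinity inside one of these cones, and that a single edge governs it there. We then follow $\RR$ in the direction normal to that edge.

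\begin{lemma}\label{lem:enter}
The set $\RR\cap U_\varepsilon$ is unbounded for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
The normals $n_1,n_2$ are independent, so $(s_1,s_2)$ are coordinates on $\C^2$. Let
\[
S=\{s\in\C:|s|\ge\tfrac1{20},\ |\arg s|\le\tfrac\pi8\},\qquad f(s)=\frac1{1-10s}.
\]
Then $|f|\le3$ outside $S$, because $\sin(\pi/8)>1/3$, and $|f|\le1/9$ on the unit circle.

Let $\varrho$ be large and $\Omega=\{|s_1|<\varrho,\ |s_2|<\varrho\}$. Suppose that $s_1/\varrho$ and $s_2/\varrho$ both avoid $S$ on $\RR\cap\overline\Omega$. Then $f(s_1/\varrho)f(s_2/\varrho)$ is holomorphic near this set and has modulus at most $1/3$ on $\RR\cap\partial\Omega$. At any given point of $\RR$ it tends to $1$ as $\varrho\to\infty$, which contradicts (C2).

Hence, for every large $\varrho$, some $z\in\RR\cap\overline\Omega$ has $s_j\in\varrho S$ for $j=1$ or $j=2$. At this point $\varrho/20\le|z|\le C\varrho$ and $\alpha_j(z)\ge|s_j|^2/\sqrt2\ge c\varrho^2$.
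\end{proof}

Set $B_j(z)=A_j(t_j)$ if $\re s_j>0$, and $B_j(z)=0$ otherwise. Let $B=\max_jB_j$.

\begin{lemma}\label{lem:one}
Fix $\varepsilon\in(0,1)$. If $z\in\RR\cap U_\varepsilon$ and $r$ is large, then $B(z)$ is attained at a unique index $j=j(z)$, and
\begin{equation}\label{eq:one}
\alpha_j(z)\ge\tfrac12\varepsilon r^2,\qquad A_j(t_j)\ge e^{cr},\qquad|\sigma_j(t_j)|=o(1)A_j(t_j),
\end{equation}
uniformly as $r\to\infty$. The index $j(z)$ is locally constant on this part of $\RR$.
\end{lemma}

\begin{proof}
We proceed in three steps.

\smallskip
\noindent\textbf{At most two edges matter.} Let $z=\xi+\ii\eta$ with $\alpha(z)>0$. The edges attaining $\alpha(z)$ satisfy $\xi\cdot n_j>0$, so no two of them are parallel. Their normals are zeros of the real quadratic form
\[
n\mapsto(\xi\cdot n)^2-(\eta\cdot n)^2-\alpha(z)|n|^2 .
\]
This form is negative at a unit vector orthogonal to $\xi$, so it vanishes on at most two lines. By compactness and homogeneity, there is $\kappa\in(0,\varepsilon/2)$ such that
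\[
J=\{j:\alpha_j(z)\ge\alpha(z)-\kappa r^2\}
\]
has at most two elements for every nonzero $z\in U_\varepsilon$. For $j\in J$ we have $\alpha_j\ge\varepsilon r^2/2$, hence $\re s_j\ge r\sqrt{\varepsilon/2}$. So Lemma~\ref{lem:edge} applies to these edges, with one constant $c_0$, at every point within distance $1$ of $z$.

If $j$ attains $\alpha(z)$, then \eqref{eq:A} and the boundedness of $g$ outside $\Sigma$ give
\[
e^{\frac12(\alpha-\re(z\cdot z))}=e^{-\frac12\re(t_j^2)}\le e^{Cr}(1+B).
\]
By \eqref{eq:A}, each $B_k$ obeys the bound proved for $|I_k|$ in Lemma~\ref{lem:split}. That lemma therefore yields
\begin{equation}\label{eq:two}
T=\sum_{j\in J}I_j+O(1)+O(e^{-cr^2})B,\qquad B_k\le e^{-cr^2}(1+B)\quad(k\notin J).
\end{equation}
These estimates hold with the same $J$ at all points within distance $1$ of $z$, because each $\alpha_k$ changes by $O(r)$ there.

Now let $z\in\RR$. By \eqref{eq:two} and Lemma~\ref{lem:edge} we have $T=O(1+B)$, so \eqref{eq:fix} gives $B(z)\ge cr$. Let $j$ be an index attaining $B(z)$. By \eqref{eq:two}, $j\in J$.

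\smallskip
\noindent\textbf{Two edges cannot balance.} We claim that, for large $r$,
\begin{equation}\label{eq:gap}
B_k(z)\le e^{-c_0r/2}B_j(z)\qquad(k\ne j).
\end{equation}
Suppose this fails along a sequence of points with $r\to\infty$, for a fixed pair $j,k$. Then $J=\{j,k\}$ by \eqref{eq:two}, and the two edges are not parallel. By \eqref{eq:A}, both $\re(t_j^2)$ and $\re(t_k^2)$ are at most $Cr$. On the other hand,
\[
t_j=(e_j\cdot e_k)t_k+(e_j\cdot n_k)s_k,\qquad e_j\cdot n_k\ne0,\qquad\re(s_k^2)\ge\tfrac12\varepsilon r^2,
\]
so $\re(t_j^2)\ge cr^2-3r|t_k|$. Hence $|t_k|\ge cr$, and symmetrically $|t_j|\ge cr$. By \eqref{eq:deep}, the unit discs around $t_j$ and $t_k$ lie in $\Sigma$.

The functions $\log A_j$ and $\log A_k$ are $O(r)$-Lipschitz on these discs. So there is $\rho\in(0,1)$, independent of $r$, such that
\[
e^{-3c_0r/4}\le\frac{A_k(z'\cdot e_k)}{A_j(z'\cdot e_j)}\le e^{3c_0r/4}\qquad\text{for }|z'-z|<\rho .
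\]
For $z'\in\RR$ in this ball, take the product of $T(z')=z'$ with $n_k$. The tangential part of $I_k$ drops out. By \eqref{eq:normal}, the normal parts of $I_j$ and $I_k$ are both $O(1)+O(e^{-c_0r/4})A_j(z'\cdot e_j)$. With \eqref{eq:tangent} and \eqref{eq:two}, we obtain
\[
(e_j\cdot n_k)\,\sigma_j(z'\cdot e_j)=s_k+O(1)+o(1)A_j(z'\cdot e_j),
\]
where $s_k=z\cdot n_k$ has modulus at least $cr$. The same relation holds with $j$ and $k$ exchanged.

By (C2), $\RR$ contains a path in this ball from $z$ to the sphere $|z'-z|=\rho/2$. Lemma~\ref{lem:pin}, with $\beta=s_k/(e_j\cdot n_k)$, shows that $z'\cdot e_j$ varies by $o(1)$ along the path. So does $z'\cdot e_k$. These two functions are coordinates on $\C^2$, a contradiction. This proves \eqref{eq:gap}, and with it the uniqueness of $j$.

\smallskip
\noindent\textbf{The remaining edge.} By \eqref{eq:fix}, \eqref{eq:two} and \eqref{eq:gap},
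\[
z=I_j(z)+O(1)+O(e^{-c_0r/2})A_j(t_j).
\]
The component along $n_j$, together with \eqref{eq:normal} and $|s_j|\ge cr$, gives $A_j(t_j)\ge e^{c_0r/2}$ for large $r$. In particular $|t_j|\to\infty$. The component along $e_j$, together with \eqref{eq:tangent}, then gives $\sigma_j(t_j)=o(1)A_j(t_j)$. This is \eqref{eq:one}.

Finally, let $z_\ell\to z$ within the set under consideration, with $j(z_\ell)=k$ for all $\ell$. By \eqref{eq:one} and \eqref{eq:deep}, at $z$ we have $\re s_k>0$ and $t_k$ in the interior of $\Sigma$. So $B_k$ is continuous at $z$, and the same is true of $B_{j(z)}$. Hence $B_k(z)\ge B_{j(z)}(z)$, and $k=j(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
By Lemma~\ref{lem:enter}, there are $z_\ell\in\RR\cap U_\varepsilon$ with $r_\ell=|z_\ell|\to\infty$. We may assume that $j(z_\ell)=j$ is constant. In the coordinates $t=z\cdot e_j$ and $s=z\cdot n_j$, consider the unbounded tube
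\[
\Omega_\ell=\bigl\{|t-z_\ell\cdot e_j|<1\bigr\}\times\bigl\{\dist\bigl(s,\ z_\ell\cdot n_j+[0,\infty)\bigr)<1\bigr\}.
\]
Since $\re(z_\ell\cdot n_j)>0$, for $b\ge0$ we have $r_\ell\le|z_\ell+bn_j|\le r_\ell+b$ and
\[
\alpha_j(z_\ell+bn_j)\ge\tfrac12\varepsilon r_\ell^2+b^2\ge\tfrac14\varepsilon(r_\ell+b)^2 .
\]
Thus $\Omega_\ell\subset U_{\varepsilon/8}\cap\{|z|\ge r_\ell-2\}$ for large $\ell$.

Let $\RR_\ell$ be the component of $\RR\cap\Omega_\ell$ that contains $z_\ell$, and apply Lemma~\ref{lem:one} with $\varepsilon/8$. By connectedness, $j(z)=j$ on all of $\RR_\ell$. Hence
\[
|\sigma_j(t)|=o(1)A_j(t),\qquad A_j(t)\ge e^{c|z|}\qquad\text{uniformly on }\RR_\ell .
\]
The unit disc around $z_\ell\cdot e_j$ lies in $\Sigma$, by \eqref{eq:deep}. The first estimate and Lemma~\ref{lem:pin}, with $\beta=0$, show that $|t-z_\ell\cdot e_j|\le\frac12$ on $\RR_\ell$ once $\ell$ is large.

Fix such an $\ell$. Then $A_j(t)$ is bounded on $\RR_\ell$, so $\RR_\ell$ is bounded by the second estimate. But by (C3), $\RR_\ell$ projects onto the whole second factor of $\Omega_\ell$, which is unbounded. This contradiction proves the proposition.
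\end{proof}

\subsection{Proofs of Theorems~\ref{thm:polygon} and~\ref{thm:boundary} and Corollary~\ref{cor:mimo}}

Let $\mu=\mu_K$. On any line, $\mathsf i$ is real-analytic and tends to infinity. By \eqref{eq:kkt},
\begin{equation}\label{eq:line}
\text{every line meets $\supp\mu$ in a finite set.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Only one implication needs proof. Assume that $\supp\mu\cap\partial K$ is finite. If $Q$ has empty interior, \eqref{eq:line} gives the result.

Otherwise, let $\mathcal F=\{x\in\R^2:T(x)=x\}$. This is a closed set contained in the interior of $Q$, so it is compact and at positive distance from $\partial Q$. By \eqref{eq:kkt}, a support point in the interior of $K$ is a local maximum of $\mathsf i$, and by \eqref{eq:i} it belongs to $\mathcal F$. Therefore
\[
\supp\mu\subset\mathcal F\cup(\supp\mu\cap\partial K).
\]
It follows that the support is finite in a neighbourhood of $\partial Q$. Proposition~\ref{prop:fixed} now shows that the compact set $\mathcal F$ is discrete, hence finite.
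\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygon}]
By \eqref{eq:line}, $\supp\mu\cap\partial K$ is finite. Apply Theorem~\ref{thm:boundary}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mimo}]
After an affine change of the output, $Z$ is standard. Adding a coordinate of pure noise if necessary, we may assume $p\ge2$. The projection of $Y$ onto a plane containing the range of $H$ is a sufficient statistic for $X$. So an input is optimal exactly when $HX$ has law $\mu_K$, where $K$ is the image of the polytope in that plane. This image is a polygon, a segment or a point, and Theorem~\ref{thm:polygon} applies. Choosing one preimage of each atom gives a finitely supported optimal input. If $H$ is injective, the law of $HX$ determines that of $X$.
\end{proof}

\section{Rate--distortion}

Let $X$ have a compactly supported law $P$ on $\R^2$, and let $0<D<\mathbb E|X-\mathbb EX|^2$. An \emph{optimal reproduction law} is the law $\pi$ of a variable $\widehat X$ that minimizes $I(X;\widehat X)$ subject to $\mathbb E|X-\widehat X|^2\le D$. For bounded scalar sources, $\pi$ has finite support \cite{Fix,Rose}. For vector sources, analyticity gives a support of lower dimension; see \cite{JKMS}, where the same problem appears as a model of rational inattention.

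We say that $P$ has a \emph{corner} at $p$ if the following two conditions hold.
\begin{itemize}
\item There are a unit vector $n$ and $c>0$ such that $(x-p)\cdot n\le-c|x-p|$ on $\supp P$.
\item Near $p$, the law $P$ has a bounded density $f$, and $f(p+\lambda x)\to f_0\mathbf 1_\Gamma(x)$ for almost every $x$ as $\lambda\downarrow0$. Here $f_0>0$ and $\Gamma$ is the convex cone spanned by two independent vectors $v_1,v_2$.
\end{itemize}
A continuous positive density on a simple polygon has a corner at each vertex of the convex hull. Curvilinear corners are allowed as well, and nothing is assumed about the regularity of $P$ away from $p$.

\begin{theorem}\label{thm:rd}
If $P$ has a corner, then for every $D$ as above, every optimal reproduction law has finite support.
\end{theorem}

\begin{proof}
The optimality conditions \cite{Csiszar,Rose} provide $\beta>0$ such that, with $N(x)=\int e^{-\beta|x-y|^2/2}\diff\pi(y)$,
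\[
\int\frac{e^{-\beta|x-y|^2/2}}{N(x)}\diff P(x)\le1\quad\text{for all }y\in\R^2,\qquad\text{with equality on }\supp\pi .
\]
Rescale so that $\beta=1$. Put $w(x)=e^{-|x|^2/2}/N(x)$, which is continuous and positive, and $F(z)=\int e^{z\cdot x}w(x)\diff P(x)$. Then $\supp\pi$ lies in the analytic subset of $\C^2$ defined by
\begin{equation}\label{eq:rd}
F(z)=e^{z\cdot z/2},\qquad\nabla F(z)=zF(z).
\end{equation}
This set is not all of $\C^2$, because $|F(z)|\le Ce^{C|z|}$. By the second equation, its real points lie in the convex hull of $\supp P$. So if $\supp\pi$ is infinite, (C1) gives a curve $\RR$ in $\C^2$ on which \eqref{eq:rd} holds. In particular,
\begin{equation}\label{eq:cone}
\re(z\cdot z)\le C(1+|z|)\qquad(z\in\RR).
\end{equation}

\smallskip
\noindent(a) We first locate $\RR$ at infinity. Let $e$ be a unit vector orthogonal to $n$, and use the coordinates $a=z\cdot(n+\ii e)$ and $b=z\cdot(n-\ii e)$, so that $ab=z\cdot z$. Let $\Omega=\{|a|<1,\ |b|<1\}$. Let $E$ be the set of limits of sequences $z_\ell/\varrho_\ell\in\partial\Omega$ with $z_\ell\in\RR$ and $\varrho_\ell\to\infty$. It is compact, and $\re(ab)\le0$ on $E$ by \eqref{eq:cone}. We claim that $E$ contains $(a,b)=(1,0)$ or $(a,b)=(0,1)$.

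If not, there is a closed arc $\mathcal A$ of the unit circle, omitting $1$, with
\[
E\cap\{ab=0\}\subset(\mathcal A\times\{0\})\cup(\{0\}\times\mathcal A).
\]
Runge's theorem gives a polynomial $q$ with $q(0)=1$ and $|q|\le\frac12$ on $\mathcal A$. On $E$ we have $|1-ab|\ge1$, with equality only where $ab=0$. Hence, for a large integer $k$, the function
\[
G=\frac{q(a)q(b)}{(1-ab)^k}
\]
satisfies $|G|<\frac34$ on $E$. For large $\varrho$, the function $G(z/\varrho)$ is holomorphic near $\RR\cap\varrho\overline\Omega$, by \eqref{eq:cone}, and has modulus less than $\frac34$ on $\RR\cap\varrho\,\partial\Omega$. At any given point of $\RR$ it tends to $1$. This contradicts (C2) and proves the claim.

\smallskip
\noindent(b) Both points in the claim have real part $n/2$. We therefore have $z_\ell\in\RR$ and $\varrho_\ell\to\infty$ with $z_\ell/\varrho_\ell\to z_*$ and $\re z_*=n/2$. For large $\ell$, the first corner condition gives
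\[
|e^{z_\ell\cdot(x-p)}|\le e^{-c\varrho_\ell|x-p|/4}\qquad\text{on }\supp P .
\]
The part of $P$ away from $p$ thus contributes an exponentially small amount to $e^{-z_\ell\cdot p}F(z_\ell)$. Near $p$, we substitute $x=p+x'/\varrho_\ell$ and use dominated convergence to get
\[
\varrho_\ell^2\,e^{-z_\ell\cdot p}F(z_\ell)\longrightarrow f_0w(p)\int_\Gamma e^{z_*\cdot x'}\diff x'
=\frac{f_0w(p)\,|\det(v_1,v_2)|}{(z_*\cdot v_1)(z_*\cdot v_2)}\ne0 .
\]
The same domination shows that $\varrho_\ell^2e^{-z_\ell\cdot p}\nabla F(z_\ell)$ is bounded. Hence $z_\ell=\nabla F(z_\ell)/F(z_\ell)$ is bounded, although $|z_\ell|\to\infty$. This contradiction shows that $\supp\pi$ is finite.
\end{proof}

\end{document}
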